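\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-2}
\usepackage{braket}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand*{\Tr}{\operatorname{Tr}}
\newcommand*{\tr}{\operatorname{tr}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\Prob}{\mathbb{P}}
\newcommand*{\CC}{\mathbb{C}}

\begin{document}

\title{Few-Body Hamiltonians with Centered Complex Gaussian Couplings
Violate Biorthogonal Eigenstate Thermalization}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Cipolloni and Kudler-Flam proved that the Eigenstate Thermalization Hypothesis (ETH), read in the biorthogonal eigenbasis, fails for Ginibre matrices, and they observed the failure numerically in the non-Hermitian Sachdev-Ye-Kitaev (SYK) model. We prove a violation for many-body Hamiltonians. For any sum of Hermitian terms with independent standard complex Gaussian coefficients, we derive an exact sum rule at finite size. It gives the energy-resolved second moment of the diagonal matrix elements of the terms, summed over the terms, from the mean density of states alone. The mean-square fluctuation of a term, averaged over terms and eigenstates, is then at least $3^{-k}$ in every $k$-local Pauli model of this kind. It is at least $c_qn^{1-q/2}$ in the SYK model with $n$ Majorana fermions and fixed even order $q$. The ETH would make it exponentially small. We also show that the diagonal and off-diagonal parts of the ETH, with bounded total weight and a nonrandom or slowly varying smooth part, cannot hold together outside a set of couplings whose probability is at least of these same orders.
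\end{abstract}

\maketitle

\textit{Introduction.}---An isolated quantum system is expected to reach equilibrium because its eigenstates are already thermal when probed by simple operators. Whether this remains true for non-Hermitian Hamiltonians, which model gain and loss, is a basic question of dissipative quantum chaos.

A diagonalizable $D\times D$ Hamiltonian has eigenvalues $\lambda_i$ and eigenvectors that can be chosen with $\braket{L_i|R_j}=\delta_{ij}$. In such a basis the Eigenstate Thermalization Hypothesis (ETH) \cite{ETH} for a simple operator $A$ reads
\begin{equation}
\label{eth}
A_{ij}:=\bra{L_i}A\ket{R_j}=f_A(\lambda_i)\delta_{ij}+e^{-S/2}\omega_A\,r_{ij},
\end{equation}
where $f_A$ and $\omega_A$ are smooth, $S$ is the entropy, and the $r_{ij}$ have unit variance.

Cipolloni and Kudler-Flam \cite{CK} computed second moments of these matrix elements in the Ginibre ensemble and found no entropic suppression. The cause is the size of the eigenvector overlaps \cite{CM,BD}. For matrices with independent entries, later work established an optimal lower bound on the overlaps \cite{CEHS}, universality of their distribution \cite{Osman}, and Gaussian statistics of eigenvectors \cite{DYYY}. These theorems use of order $D^2$ independent random variables. A few-body Hamiltonian has only a power of $\log D$, and for interacting models the evidence known to us is numerical \cite{CK,Roy}.

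In this Letter, we treat such Hamiltonians directly. We consider
\begin{equation}
\label{model}
H(g)=\sum_{\alpha=1}^M g_\alpha V_\alpha ,
\end{equation}
where the $V_\alpha$ are arbitrary Hermitian matrices and the $g_\alpha$ are independent with density $e^{-|t|^2}/\pi$ on $\CC$. The Ginibre ensemble is one example. We call \eqref{model} a \emph{Pauli model} if $V_\alpha=J_\alpha\Gamma^\alpha$, with $J_\alpha>0$ and $\Gamma^\alpha$ distinct non-identity Pauli strings, up to sign. By the Jordan-Wigner transformation this includes the non-Hermitian Sachdev-Ye-Kitaev (SYK) model of Ref.~\cite{CK},
\begin{equation}
\label{syk}
H=i^{q/2}J\sum_{a_1<\dots<a_q}g_{a_1\dots a_q}\psi_{a_1}\cdots\psi_{a_q},
\end{equation}
where $\{\psi_a,\psi_b\}=2\delta_{ab}$, and $q$ and the number $n$ of fermions are even.

For a Pauli model put $\sigma^2=\sum_\alpha J_\alpha^2$ and $w_\alpha=J_\alpha^2/\sigma^2$. Our observables are the terms $\Gamma^\alpha$, which are traceless and have unit norm. The size of their diagonal elements and the width of the spectrum are measured by
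\begin{equation}
\label{hm}
h=\sum_\alpha \frac{w_\alpha}{D}\sum_i|\Gamma^\alpha_{ii}|^2,
\qquad
m=\frac{1}{\sigma^2D}\,\E\sum_i|\lambda_i|^2 .
\end{equation}
We prove that $\E h=m$ exactly, together with an energy-resolved form of this identity for every ensemble \eqref{model} (Theorem~\ref{thm:sum}). We then show that $m\geq3^{-k}$ for $k$-local Pauli models on any interaction graph, and that $m\ge c_qn^{1-q/2}$ for the SYK model (Theorem~\ref{thm:width}). A second moment could be dominated by very rare couplings, so we also bound from below the probability that \eqref{eth} fails, for smooth parts that are nonrandom or slowly varying (Theorem~\ref{thm:prob}). No assumption of chaos or of random matrix behavior is made.

\textit{Structure of the eigenvalues.}---Few-body ensembles are not invariant under the full unitary group. In its place we use that the eigenvalues are holomorphic in the couplings. We write $\partial_\alpha=\partial/\partial g_\alpha$, $\tr=D^{-1}\Tr$ and $\|X\|^2=\tr X^\dagger X$. The first lemma allows for the degeneracies that symmetries impose on \eqref{syk}.

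\begin{lemma}
\label{lem:generic}
There is a nonzero polynomial $\mathcal D(g)$ such that on $U=\{\mathcal D\neq0\}$ the matrix $H(g)$ is diagonalizable, with locally holomorphic eigenvalues and spectral projectors. On $U$, in every biorthonormal eigenbasis,
\begin{equation}
\label{HF}
\partial_\alpha\lambda_i=(V_\alpha)_{ii}.
\end{equation}
\end{lemma}

\begin{proof}
Let $Q(z,g)$ be the product of the distinct irreducible factors of $\det(z-H(g))$, each taken monic in $z$. Its discriminant $\mathcal D$ with respect to $z$ is not identically zero. For real $g$ the matrix $H(g)$ is Hermitian, so $Q(H(g),g)=0$. This polynomial identity extends to $\CC^M$. On $U$ the roots of $Q$ are simple. Hence $H(g)$ is diagonalizable, and each eigenvalue $\lambda$ and its projector $\Pi$ are locally holomorphic. Differentiating $H\Pi=\lambda\Pi$ and multiplying by $\Pi$ on the left gives $\Pi V_\alpha\Pi=(\partial_\alpha\lambda)\Pi$.
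\end{proof}

The set $U$ has full measure. For a function $\Phi$ on $\CC$ put $F_\Phi(g)=D^{-1}\sum_i\Phi(\lambda_i)$, and write simply $F$ when $\Phi(z)=|z|^2$. Schur's inequality states that
\begin{equation}
\label{schur}
F(g)\le\|B^{-1}H(g)B\|^2
\end{equation}
for every invertible $B$, with equality if $B$ diagonalizes $H(g)$. Subharmonicity of spectral functions is classical \cite{Ransford}. We need it in a form which shows that eigenvalue collisions contribute no singular term.

\begin{lemma}
\label{lem:sub}
Let $\Phi$ be smooth and subharmonic. On every complex line $t\mapsto g+tv$ that meets $U$, the function $F_\Phi$ is subharmonic and, in the sense of distributions,
\begin{equation}
\label{lap}
\partial_t\bar\partial_tF_\Phi=\frac1D\sum_i(\partial\bar\partial\Phi)(\lambda_i)\,|\partial_t\lambda_i|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Only finitely many points of the line lie outside $U$. Elsewhere \eqref{lap} is the chain rule, and its right side is nonnegative. A continuous function that is subharmonic off a finite set is subharmonic everywhere \cite[Theorem 3.6.1]{Ransford}. Its Laplacian is a positive measure. By the Riesz decomposition, an atom of this measure would force the function to equal $-\infty$ at that point. The finite set therefore carries no mass.
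\end{proof}

\textit{Diagonal ETH.}---Let
\[
T(r)=\frac1D\,\E\,\#\{i:|\lambda_i|>r\}
\]
be the mean fraction of the spectrum outside the disk of radius $r$.

\begin{theorem}
\label{thm:sum}
For every ensemble \eqref{model} and every Borel function $\varphi\ge0$,
\begin{equation}
\label{sumrule}
\frac1D\,\E\sum_{i,\alpha}|(V_\alpha)_{ii}|^2\varphi(\lambda_i)
=\frac1\pi\int\varphi(z)\,T(|z|)\,d^2z .
\end{equation}
In particular, $\E h=m$ in every Pauli model.
\end{theorem}

\begin{proof}
Let $\phi\ge0$ be smooth and bounded on $[0,\infty)$. Define $u$ by $u(0)=0$ and $xu'(x)=\int_0^x\phi$, and set $\Phi(z)=u(|z|^2)$. Then
\[
\partial\bar\partial\Phi=\phi(|z|^2),\qquad z\,\partial\Phi=\int_0^{|z|^2}\phi .
\]
Fix all couplings except $t=g_\alpha$. Almost surely this line meets $U$.

We first check integrability. Testing against a smooth cutoff gives
\[
\int_{|t|<R}\partial_t\bar\partial_tF\,d^2t\le C\sup_{|t|\le2R}F .
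\]
By \eqref{schur}, $F\le C|g|^2$, and the density of $g_\alpha$ decays exponentially. Hence \eqref{lap} gives $\E\sum_i|\partial_\alpha\lambda_i|^2<\infty$. By the Cauchy-Schwarz inequality, $g_\alpha\partial_\alpha F_\Phi$ is integrable as well.

By Lemma~\ref{lem:sub} and Green's formula, for all but finitely many $x$ the mean over the circle $|t|^2=x$ satisfies
\begin{equation}
\label{green}
\big\langle t\,\partial_tF_\Phi\big\rangle_{|t|^2=x}
=\frac1\pi\int_{|t|^2<x}\partial_t\bar\partial_tF_\Phi\,d^2t .
\end{equation}
We integrate against $e^{-x}dx$, use $\int_{|t|^2}^\infty e^{-x}dx=e^{-|t|^2}$, and average over the other couplings. The result is
\begin{equation}
\label{stein}
\E\,g_\alpha\partial_\alpha F_\Phi=\E\,\partial_\alpha\bar\partial_\alpha F_\Phi .
\end{equation}
Now sum over $\alpha$. By \eqref{HF}, $\sum_\alpha g_\alpha\partial_\alpha\lambda_i=H_{ii}=\lambda_i$, so the left side becomes
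\[
\frac1D\,\E\sum_i\int_0^{|\lambda_i|^2}\phi=\int_0^\infty\phi(x)\,T(\sqrt x)\,dx .
\]
The right side is evaluated by \eqref{HF} and \eqref{lap}. This proves \eqref{sumrule} for $\varphi(z)=\phi(|z|^2)$.

The map $g\mapsto e^{i\theta}g$ preserves the law of $g$ and the eigenvectors, and it rotates the spectrum. Both sides of \eqref{sumrule} are thus integrals of $\varphi$ against finite rotation-invariant measures. These measures have the same radial part, so they coincide. The choice $\varphi=1$ gives $\E h=m$.
\end{proof}

If $\rho$ denotes the mean density of states, \eqref{sumrule} says that, almost everywhere on $\{\rho>0\}$,
\begin{equation}
\label{cond}
\E\Big[\sum_\alpha|(V_\alpha)_{ii}|^2\,\Big|\,\lambda_i=z\Big]=\frac{T(|z|)}{\pi\rho(z)} .
\end{equation}
For the Ginibre ensemble, the $V_\alpha$ form a basis of all matrices with $\Tr V_\alpha V_\beta=\delta_{\alpha\beta}/D$. The sum in \eqref{cond} is then $O_{ii}/D$, where $O_{ii}=\braket{L_i|L_i}\braket{R_i|R_i}$. The circular law turns the right side into $1-|z|^2$. This is the Chalker-Mehlig formula \cite{CM}, which sets the size of the fluctuations in Ref.~\cite{CK}. In this special case Theorem~\ref{thm:sum} is an integrated form of the relation between density and overlaps that Grela and Warcho\l{} derived for matrix Brownian motion \cite{GW}. The argument above shows that such a relation holds for any set of terms, however few.

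In a Pauli model, subtracting a nonrandom smooth part cannot reduce the fluctuations. For a Pauli string $P$ write $P\Gamma^\alpha P=s_\alpha(P)\Gamma^\alpha$ and $g^P_\alpha=s_\alpha(P)g_\alpha$. Then $g^P$ has the law of $g$, and $H(g^P)=PH(g)P$. In the eigenbasis $P\ket{R_i}$,
\begin{equation}
\label{sign}
\lambda_i(g^P)=\lambda_i(g),\qquad \Gamma^\alpha_{ij}(g^P)=s_\alpha(P)\,\Gamma^\alpha_{ij}(g).
\end{equation}
For each $\alpha$, the sign $s_\alpha(P)$ is $-1$ for exactly half of all $P$. Since $|a-f|^2+|a+f|^2\ge2|a|^2$, we obtain the following.

\begin{corollary}
\label{cor:diag}
In a Pauli model, for any nonrandom Borel functions $f_\alpha$,
\[
\E\sum_\alpha\frac{w_\alpha}{D}\sum_i\big|\Gamma^\alpha_{ii}-f_\alpha(\lambda_i)\big|^2\ge m .
\]
\end{corollary}

The average over $\alpha$ can be dropped when unitary conjugations permute the $V_\alpha$ transitively, up to signs. This is the case in the SYK model, by relabeling the fermions.

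\textit{Width of the spectrum.}---It remains to bound $m$ from below. The eigenvalues of a non-normal matrix can be far smaller than its norm, so the identity $\E\|H\|^2=\sigma^2$ gives only $m\le1$.

\begin{theorem}
\label{thm:width}
In a Pauli model, $m\geq\sum_{\alpha\in\mathcal C}w_\alpha$ for every set $\mathcal C$ of mutually commuting terms. Moreover:
\begin{enumerate}
\item[(a)] If every term acts on at most $k$ qubits, then $m\ge3^{-k}$.
\item[(b)] If every term anticommutes with at most $d$ others, then $m\ge1/(d+1)$.
\item[(c)] If every term is an even monomial of degree at most $q$ in $n$ Majorana fermions, with $n$ even, then $m\ge n^{-q/2}$.
\item[(d)] In the SYK model \eqref{syk} with $n\geq 2q$, we have $m\ge c_qn^{1-q/2}$, where $c_q>0$ depends only on $q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $H=H_1+H_2$, where $H_1$ and $H_2$ are independent elements of the span of the terms, and $e^{i\theta}H_2$ has the law of $H_2$. Regard $F$ as a function of the matrix. The line $H_1+tH_2$ almost surely meets $U$, namely at $t=1$. By Lemma~\ref{lem:sub}, $F(H_1)$ is at most the mean of $F(H_1+tH_2)$ over $|t|=1$. Therefore
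\begin{equation}
\label{mono}
m\sigma^2=\E F(H)\ge\E F(H_1).
\end{equation}
Take $H_1=\sum_{\alpha\in\mathcal C}g_\alpha V_\alpha$. This matrix is normal, so $\E F(H_1)=\E\|H_1\|^2=\sum_{\alpha\in\mathcal C}J_\alpha^2$. This is the first claim.

Parts (a)--(c) follow from standard choices of $\mathcal C$. For (a), assign to each qubit one of $X,Y,Z$ independently and uniformly. The strings that use only the assigned letters commute, and each term is among them with probability at least $3^{-k}$. Some assignment thus retains weight at least $3^{-k}$. For (b), color the anticommutation graph with $d+1$ colors and keep the heaviest class. For (c), pair the fermions by a uniformly random perfect matching. Products of matched pairs commute, and a monomial of degree $2r$ is such a product with probability at least $n^{-r}$.

For (d) we choose an $H_1$ that is solvable but not normal. Let $c_j=(\psi_{2j-1}+i\psi_{2j})/2$ and $Z_j=2c_j^\dagger c_j-1$, and fix $1\le\ell\le n/2$. For $j,k\le\ell$ and $I\subset\{\ell+1,\dots,n/2\}$ with $|I|=q/2-1$, put
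\[
W^I_{jk}=Z_I\,(2c_j^\dagger c_k-\delta_{jk}),\qquad Z_I=\prod_{a\in I}Z_a .
\]
These operators lie in the span of the monomials of degree $q$ and are orthonormal for the inner product $\tr X^\dagger Y$. A standard complex Gaussian vector has the same law in every orthonormal basis. Hence \eqref{mono} applies to $H_1=J\sum G^I_{jk}W^I_{jk}$, with independent standard complex Gaussians $G^I_{jk}$.

On a joint eigenspace of $Z_{\ell+1},\dots,Z_{n/2}$,
\[
H_1=J\sum_{j,k\le\ell}G_{jk}(2c_j^\dagger c_k-\delta_{jk}),\qquad G=\sum_IZ_IG^I .
\]
Here $G$ is an $\ell\times\ell$ Ginibre matrix whose entries have variance $b=\binom{n/2-\ell}{q/2-1}$. Let $\epsilon_k$ be its eigenvalues. A unitary change of modes makes $G$ triangular, and $H_1$ is then triangular in the occupation basis. Its eigenvalues are $J\sum_k\pm\epsilon_k$, with all $2^\ell$ choices of signs, so their mean squared modulus is $J^2\sum_k|\epsilon_k|^2$. By Kostlan's theorem \cite{Kostlan}, the set $\{|\epsilon_k|^2/b\}$ is distributed as independent Gamma variables with means $1,\dots,\ell$. Thus
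\[
m\ge\frac{\ell(\ell+1)}{2}\binom{n/2-\ell}{q/2-1}\binom nq^{-1},
\]
and $\ell=\lfloor n/4\rfloor$ gives (d).
\end{proof}

For example, take a ring of at least three qubits with all nine two-site Pauli couplings, of equal strength, on every bond. Translations and single-qubit rotations permute the terms transitively. Every term therefore has mean-square diagonal element between $1/9$ and $1$, whatever the length of the ring. For the quartic SYK model, $\ell=\lfloor n/3\rfloor$ gives $m\ge(2/9-o(1))/n$. By contrast, the squared expectation values of the SYK terms in \emph{any} density matrix have average $O(n^{-q/2})$ \cite{ACKK}. The biorthogonal mean square exceeds this by a factor of at least order $n$.

\textit{Off-Diagonal ETH.}---Corollary~\ref{cor:diag} leaves open the possibility that \eqref{eth} holds outside an extremely small set of couplings. We exclude this by using the off-diagonal elements. They depend on how the eigenvectors are normalized, so we allow the most favorable choice and define
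\begin{equation}
\label{kappa}
\kappa(g)^2=\inf\sum_\alpha\frac{w_\alpha}{D}\sum_{i,j}|\Gamma^\alpha_{ij}|^2 ,
\end{equation}
with the infimum over all biorthonormal eigenbases of $H(g)$. In an orthonormal basis this total weight equals $1$. The role of the factor $e^{-S/2}$ in \eqref{eth} is to keep it bounded, whereas matrix elements of order one would make it of order $D$.

\begin{theorem}
\label{thm:prob}
Consider a Pauli model and let $K\ge1$. Let $\Omega$ be an event on which
\begin{equation}
\label{weakETH}
\kappa\le K,\qquad
\sum_\alpha\frac{w_\alpha}{D}\sum_i\big|\Gamma^\alpha_{ii}-f_\alpha(\lambda_i)\big|^2\le\frac m{16}.
\end{equation}
Assume either that (i) the $f_\alpha$ are nonrandom Borel functions, or that (ii) they may depend on $g$ but have Lipschitz constant at most $1/(4\sigma)$. Then
\begin{equation}
\label{fail}
\Prob(\Omega^c)\ge\frac{m}{5K^2}.
\end{equation}
\end{theorem}

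Conditions \eqref{weakETH} involve only averages over terms and eigenstates, and they do not ask for exponential accuracy. In the thermodynamic normalization $\sigma^2\asymp n$, a smooth function of the energy density $\lambda/n$ has Lipschitz constant $O(1/n)$, so it satisfies (ii) for large $n$.

The proof compares $F$ with a function that agrees with it wherever $\kappa\le K$, but whose Laplacian cannot concentrate on a small set.

\begin{lemma}
\label{lem:envelope}
If $K\geq1$ and $\kappa\le K$ on an event $\Omega$, then
\begin{equation}
\label{key}
m\le\E[h\,1_\Omega]+K^2\,\Prob(\Omega^c).
\end{equation}
\end{lemma}

\begin{proof}
Fix $K'>K$. Let $\mathcal B$ be the set of invertible $B$ with $\sum_\alpha\|B^{-1}V_\alpha B\|^2<K'^2\sigma^2$. It contains the identity. Define
\[
\widetilde F(g)=\inf_{B\in\mathcal B}\|B^{-1}H(g)B\|^2 .
\]
This function is upper semicontinuous and homogeneous of degree two, and $F\le\widetilde F\le\|H\|^2$ by \eqref{schur}.

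If $g\in\Omega\cap U$, then some $B\in\mathcal B$ has right eigenvectors of $H(g)$ as its columns. Applying the spectral projectors of Lemma~\ref{lem:generic} to these columns continues $B$ to a continuous family of diagonalizing matrices near $g$. Since $\mathcal B$ is open, $\widetilde F=F$ in a neighborhood of $g$.

Let $g'$ be an independent copy of $g$, and for $s>0$ set
\[
\Delta_s(g)=\frac{\E_{g'}\widetilde F(g+\sqrt s\,g')-\widetilde F(g)}{s}.
\]
We use three properties of $\Delta_s$. First, for fixed $B$, replacing $g$ by $g+\sqrt s\,g'$ and averaging over $g'$ adds exactly $s\sum_\alpha\|B^{-1}V_\alpha B\|^2$ to $\|B^{-1}H(g)B\|^2$. Taking the infimum over $B\in\mathcal B$ shows that $\Delta_s\le K'^2\sigma^2$ everywhere.

Second, $g+\sqrt s\,g'$ has the law of $\sqrt{1+s}\,g$. By homogeneity, $\E\Delta_s=\E\widetilde F\ge m\sigma^2$.

Third, near $g\in\Omega\cap U$ the function $\widetilde F=F$ is smooth, and $\widetilde F$ grows at most quadratically. Taylor expansion, \eqref{HF} and \eqref{lap} give
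\[
\lim_{s\to0}\Delta_s(g)=\sum_\alpha\partial_\alpha\bar\partial_\alpha F(g)=\sigma^2h(g).
\]
Fatou's lemma, applied to $K'^2\sigma^2-\Delta_s\ge0$, now yields \eqref{key} with $K'$ in place of $K$. Let $K'\downarrow K$.
\end{proof}

The third step is where complex couplings matter. For real couplings, second-order perturbation theory adds the off-diagonal elements to the Laplacian of $F$. For complex couplings the second-order shift of $\lambda_i$ is holomorphic in $g'$ and averages to zero.

\begin{proof}[Proof of Theorem~\ref{thm:prob}]
In case (ii), use the norm $(\sum_\alpha w_\alpha D^{-1}\sum_i|x_{\alpha i}|^2)^{1/2}$. Since $\sum_i\Gamma^\alpha_{ii}=0$, the norm of $\Gamma^\alpha_{ii}$ is at most that of $\Gamma^\alpha_{ii}-f_\alpha(0)$. On $\Omega$ the triangle inequality gives
\[
\sqrt h\le\frac{\sqrt m}4+\frac{\sqrt F}{4\sigma}.
\]
As $\E F=m\sigma^2$, it follows that $\E[h1_\Omega]\le m/4$. Then \eqref{key} gives $\Prob(\Omega^c)\ge3m/(4K^2)$.

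In case (i), let $\Omega'$ be the event that $g^P\in\Omega$ for at least three quarters of all Pauli strings $P$. By Markov's inequality, $\Prob(\Omega'^c)\le4\Prob(\Omega^c)$. By \eqref{sign}, $\kappa\le K$ on $\Omega'$. For $g\in\Omega'$ and each $\alpha$, each of the two values of $s_\alpha(P)$ occurs together with $g^P\in\Omega$ for at least a quarter of all $P$. Sum the second inequality of \eqref{weakETH} at $g^P$ over those $P$ with $g^P\in\Omega$, and divide by the number of all $P$. With \eqref{sign} and $|a-f|^2+|a+f|^2\ge2|a|^2$, this gives $h/2\le m/16$ almost surely on $\Omega'$. Applying \eqref{key} to $\Omega'$, we get $m\le m/8+4K^2\Prob(\Omega^c)$, which implies \eqref{fail}.
\end{proof}

For a $k$-local Pauli model and fixed $K$, the failure probability is thus at least $3^{-k}/(5K^2)$ at every system size. The theorem also allows a direct comparison with Wigner matrices. For those, the ETH holds with entrywise error $D^{-1/2+\eta}$, for any $\eta>0$, outside an event of probability smaller than every power of $1/D$ \cite{CES}. Consider the analogous bound
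\[
\max_{\alpha,i,j}\big|\Gamma^\alpha_{ij}-f_\alpha(\lambda_i)\delta_{ij}\big|\le D^{-1/2+\eta},
\]
in some biorthonormal eigenbasis, with $0<\eta<1/2$ and with $f_\alpha$ as in (i) or (ii) and bounded by a constant $C$. For the models (a)--(d), with $k,d,q$ fixed and $D$ large, it implies \eqref{weakETH} with $K=C+D^\eta$. It therefore fails with probability at least $D^{-3\eta}$. In particular, this form of the ETH is false for the non-Hermitian SYK model.

\textit{Correlation for nearby energies.}---The sum rule also determines how much the diagonal elements of two eigenstates differ. The matrix $H\otimes1-1\otimes H$ is again of the form \eqref{model}. In the product eigenbasis its eigenvalues are $\lambda_i-\lambda_j$, and the diagonal elements of its terms are $(V_\alpha)_{ii}-(V_\alpha)_{jj}$. Let $T_2(r)$ be the mean fraction of ordered pairs with $|\lambda_i-\lambda_j|>r$. Theorem~\ref{thm:sum} gives the following.

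\begin{corollary}
For every ensemble \eqref{model} and every Borel function $\varphi\ge0$,
\begin{multline}
\label{pair}
\frac1{D^2}\,\E\sum_{i,j,\alpha}\big|(V_\alpha)_{ii}-(V_\alpha)_{jj}\big|^2\varphi(\lambda_i-\lambda_j)\\
=\frac1\pi\int\varphi(\zeta)\,T_2(|\zeta|)\,d^2\zeta .
\end{multline}
\end{corollary}

This holds at all separations, including those below the level spacing. If $\rho_2$ is the mean density of the differences $\lambda_i-\lambda_j$, the conditional mean of $\sum_\alpha|(V_\alpha)_{ii}-(V_\alpha)_{jj}|^2$ at separation $\zeta\ne0$ is $T_2(|\zeta|)/(\pi\rho_2(\zeta))$. As $\zeta\to0$, the numerator tends to the fraction of pairs with $\lambda_i\neq\lambda_j$. Whenever levels repel, so that $\rho_2(\zeta)\to0$, this conditional mean diverges. Within the Ginibre ensemble, related formulas for overlaps at nearby eigenvalues appear in Refs.~\cite{CM,BD,Fyodorov}.

\textit{Universality.}---The second-moment results do not require Gaussian couplings. Let the $g_\alpha$ be independent with $\E|g_\alpha|^2=1$ and density $p(|t|^2)/\pi$, where $p$ is bounded and nonincreasing. Assume that, wherever $p(x)>0$,
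\[
\tau(x):=\frac1{p(x)}\int_x^\infty p\le\tau_* .
\]
The Gaussian law has $\tau=1$, and the uniform law on a disk has $\tau_*=2$.

\begin{theorem}
For such couplings, \eqref{sumrule} and \eqref{pair} hold with the factor $\tau(|g_\alpha|^2)$ inserted in the sum on the left. In a Pauli model, Corollary~\ref{cor:diag} holds with $m/\tau_*$ on the right, and the bounds (a)--(c) of Theorem~\ref{thm:width} are unchanged.
\end{theorem}

\begin{proof}
The assumptions give $p(x+1)\le\int_x^\infty p\le e^{-x/\tau_*}$, so the integrability argument in the proof of Theorem~\ref{thm:sum} still applies. Integrating \eqref{green} against $p(x)\,dx$ replaces \eqref{stein} by
\[
\E\,g_\alpha\partial_\alpha F_\Phi=\E\,\tau(|g_\alpha|^2)\,\partial_\alpha\bar\partial_\alpha F_\Phi .
\]
The rest of that proof is the same, and $\varphi=1$ gives $\tau_*\E h\ge m$. The symmetry \eqref{sign} and the proofs of (a)--(c) use only that the couplings are independent, rotation invariant and of unit variance.
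\end{proof}

\textit{Discussion.}---We have shown that the violation of the ETH found in Ref.~\cite{CK} does not depend on modeling the Hamiltonian by a full random matrix. For few-body Pauli models with centered complex Gaussian couplings, (1) the mean-square diagonal element of the terms equals the normalized squared width of the spectrum, (2) adding non-commuting couplings cannot push that width below the value set by a commuting subfamily, and (3) the full ansatz fails with a probability at least of order $m/K^2$.

Several questions remain open. Our observables are the terms of the Hamiltonian, so the number operator in the quartic SYK model is not covered. Theorem~\ref{thm:prob} does not show that the failure probability tends to one, nor does it say which condition in \eqref{weakETH} fails. Its off-diagonal condition bounds the matrix elements themselves, which is a stronger requirement than a bound on the products $A_{ij}A_{ji}$ studied in Ref.~\cite{CK}. For the SYK model with $q\ge4$ we do not know whether $m$ stays bounded away from zero, although Theorem~\ref{thm:sum} reduces this to a question about eigenvalues alone.

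We also do not derive the limiting density $2/(1+x)^3$ that Ref.~\cite{CK} conjectures for the SYK model after an unspecified energy-dependent rescaling. That density has mean one, and \eqref{cond} identifies the rescaling that gives mean one at every size: $|\Gamma^\alpha_{ii}|^2$ must be divided by $T(|z|)/(\pi\sigma^2\rho(z))$. Finally, our results concern biorthogonal matrix elements. They are compatible with the proposal of Ref.~\cite{Roy} that a modified ETH holds for matrix elements between right eigenvectors.

\end{document}
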